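\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,fullpage,mathptmx}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\done}{~$\Box$}

\begin{document}
\title{Cone theorems for Kolmogorov complexity\\ up to a slowly growing error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Muchnik, Mezhirov, Shen and Vereshchagin showed that a Borel property of relativized complexity $K^A$ that ignores bounded errors has the same truth value for all sufficiently powerful oracles~$A$. We strengthen this result in two ways for prefix complexity, assuming that errors of size $h(K^A(x))$ are ignored, where $h$ is some nondecreasing unbounded function, however slow. First, the result then holds in ZFC for all analytic and coanalytic properties. Second, truth values can be replaced by isomorphism types: a countable structure that depends on the complexity function in a Borel way, and is unchanged up to isomorphism by such errors, has the same isomorphism type for all sufficiently powerful oracles. The assumption on errors cannot be dropped: for bounded errors the first statement is unprovable in ZFC (if ZFC is consistent), and the second is false.
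\end{abstract}

\section{Cone theorems}
\label{sec:cone}

Let $\FF$ be the space of all functions from binary strings to $\mathbb{N}$, with the product topology. A \emph{property} is a subset of $\FF$. We write $l(x)$ for the length of $x$ and $K^A\in\FF$ for prefix complexity with oracle~$A$; see~\cite{nies} for the basic facts. A statement about $A$ holds \emph{on a cone} if for some $A_0$ it holds for all $A\ge_T A_0$.

The main result of~\cite{mmsv} concerns Borel properties $\alpha$ that are $O(1)$-\emph{stable}, i.e., unaffected by bounded changes of the function. It says that $\alpha(K^A)$ is true on a cone or false on a cone. Many statements about complexity tolerate a somewhat larger error, usually a logarithmic one. We show that any unbounded tolerance gives much more.

An \emph{order} is a nondecreasing unbounded function $h\colon\mathbb{N}\to\mathbb{N}$, not necessarily computable. Functions $f,g\in\FF$ are $h$-\emph{close} if
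$$
|f(x)-g(x)|\le h\bigl(\min(f(x),g(x))\bigr)+O(1).
$$
A property is $h$-\emph{stable} if it has the same truth value on any two $h$-close functions. Such a property is also $O(1)$-stable.

The \emph{C-sets} form the least $\sigma$-algebra that contains the open sets and is closed under the Suslin operation. They include the analytic sets (projections of Borel sets) and the coanalytic sets (complements of analytic ones). We work in ZFC throughout.

\medskip
\textbf{Theorem 1}. \emph{Let $\alpha$ be $h$-stable for some order $h$. If $\alpha$ is analytic, coanalytic or, more generally, a C-set, then $\alpha(K^A)$ is true on a cone or false on a cone.}

\medskip
\textbf{Theorem 2}. \emph{Let $M$ be a Borel map from $\FF$ to the structures with universe $\mathbb{N}$ in a countable relational language. Assume that for some order $h$ the structures $M(f)$ and $M(g)$ are isomorphic whenever $f$ and $g$ are $h$-close. Then there is a structure $M_0$ such that $M(K^A)\cong M_0$ on a cone.}

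\medskip
We prove Theorem~1 here and Theorem~2 in Section~\ref{sec:invariants}. Earlier work and other versions of complexity are discussed in Section~\ref{sec:discussion}. Section~\ref{sec:examples} shows that $O(1)$-stability is not enough for either theorem.

\medskip
\textbf{Proof of Theorem 1}. Replacing $h$ by a suitable order bounded by $h+1$, we assume in both proofs that
$$
h(k)\ge1\quad\text{and}\quad h(k+1)\le h(k)+1\quad\text{for all }k.
$$

A \emph{request} is a pair $(x,k)$, where $x$ is a string and $k\in\mathbb{N}$; its \emph{weight} is $2^{-k}$. A \emph{move} is a finite set $u$ of requests, and $w(u)$ is their total weight. A \emph{position} is a finite sequence of moves. A \emph{play} is an infinite sequence $X=(X_0,X_1,\ldots)$ of moves, and $X|t$ is its prefix of length $t$. Plays carry the product of discrete topologies.

For a play $X$ let $f_X(x)$ be the minimum of $2l(x)$ and all $k$ such that $(x,k)$ occurs in $X$. The map $X\mapsto f_X$ is Borel. If $X$ is $A$-computable and has finite total weight, then $f_X$ is upper semicomputable with oracle $A$ and $\sum_x2^{-f_X(x)}<\infty$. In this case
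\begin{equation}\label{eq:kraft}
K^A(x)\le f_X(x)+O(1).
\end{equation}

The game $\Gamma(S,\sigma,\delta,h)$ is specified by a set $S$ of plays, a position $\sigma$, a rational $\delta>0$ and an order $h$. In each round Bob names a finite set of requests, possibly empty, and Alice answers with a move. The total weight of Bob's sets may never exceed $\delta/3$. Alice wins if
\begin{itemize}
\item whenever Bob names $(x,k)$, her answer contains $(x,k+h(k))$;
\item the total weight of her moves is at most $\delta$;
\item the play that consists of $\sigma$ followed by her moves belongs to $S$.
\end{itemize}
Analytic games cannot be proved determined in ZFC. The next lemma gets around this difficulty.

\smallskip
\textbf{Lemma 1}. \emph{On the space of plays there are a proper $\sigma$-ideal of ``small'' sets and a $\sigma$-algebra of ``regular'' sets such that}

(a) \emph{every C-set is regular;}

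(b) \emph{every family of disjoint regular non-small sets is countable;}

(c) \emph{if $S$ is regular and not small, then there are pairs $(\sigma,\delta)$ with arbitrarily small $\delta$ such that Alice has a winning strategy in $\Gamma(S,\sigma,\delta,h)$ for every order $h$.}

\smallskip
``Almost all plays'' will mean all plays outside a small set.

\smallskip
\textbf{Why Lemma 1 implies the theorem}. The set $S=\{X\mid\alpha(f_X)\}$ is a Borel preimage of a C-set, so it is a C-set and is regular. Suppose it is not small. Fix $\sigma$, $\delta$ and a strategy given by (c), and let $A$ be any oracle that computes this strategy. Take $c\in\mathbb{N}$ with $2^{-c}\le\delta/3$. Let Bob run the optimal prefix-free decompressor with oracle $A$ on all programs, and name $(x,l(\pi)+c)$ once for each program $\pi$ that outputs~$x$. Kraft's inequality shows that he respects his bound.

The resulting play $X$ is $A$-computable, has finite weight and belongs to $S$. It satisfies \eqref{eq:kraft} and
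\begin{equation}\label{eq:upper}
f_X(x)\le K^A(x)+c+h(K^A(x)+c)\le K^A(x)+h(K^A(x))+2c.
\end{equation}
Hence $f_X$ and $K^A$ are $h$-close, and $\alpha(K^A)$ is true.

The same argument applies to the negation of $\alpha$. Any two cones intersect, and the ideal is proper, so exactly one of $S$ and its complement is small. We get Theorem~1 in a more precise form:
\begin{itemize}
\item[$(*)$] \emph{If $\alpha$ is an $h$-stable C-set, then $\alpha(f_X)$ has the same truth value for almost all $X$, and $\alpha(K^A)$ has this truth value on a cone.}
\end{itemize}

\textbf{Proof of Lemma 1}. Small sets will be an analog of meager sets. In place of a basic open set we use the set of plays that start in a given way, stay within a budget and fulfil certain demands.

\smallskip
\textbf{Demands and conditions}. A \emph{demand} is a function $\nu$ from positions to moves. A play or position $X$ \emph{obeys} $\nu$ at time $t$ if $X_t\supseteq\nu(X|t)$. A demand is \emph{tame} if
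$$
m_\nu(\eta)=\sup_X\ \sum_{t}\min\bigl(w(\nu(X|t)),\eta\bigr)
$$
tends to $0$ as $\eta\to0^+$; the supremum is over all plays. The pointwise union of two tame demands is tame, since $\min(a+b,\eta)\le\min(a,\eta)+\min(b,\eta)$.

Consider a triple $p=(\sigma,\delta,\nu)$, where $\sigma$ is a position (the \emph{stem}), $\delta$ is a positive rational (the \emph{budget}) and $\nu$ is a tame demand. A position $\tau$ is \emph{legal} for $p$ if it extends $\sigma$, and its moves after $\sigma$ obey $\nu$ and have total weight at most $\delta$. The \emph{load} of $\tau$ is
$$
\sum_{t=l(\sigma)}^{l(\tau)}w(\nu(\tau|t)).
$$
Note that it includes the demand for the next move. The triple is $\theta$-\emph{light} if all legal positions have load at most $\theta\delta$. A \emph{condition} is a triple that is $\theta$-light for some $\theta<1$.

Let $[p]$ be the closed set of plays all of whose prefixes of length at least $l(\sigma)$ are legal for $p$. A condition $q$ is \emph{stronger} than $p$ if $[q]\subseteq[p]$. We need four facts about conditions.

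\smallskip
(i) \emph{For every condition $p$ the set $[p]$ is nonempty, and there are stronger conditions with arbitrarily long stems.}

Let $p=(\sigma,\delta,\nu)$ be $\theta$-light with $\theta<1$, and put $a=w(\nu(\sigma))\le\theta\delta$. Append the move $\nu(\sigma)$ to the stem and decrease the budget by $a$. Loads are now at most $\theta\delta-a\le\theta(\delta-a)$, so we get a stronger $\theta$-light condition. Repeating this step forever, we obtain a play in $[p]$.

\smallskip
(ii) \emph{Two $\frac13$-light conditions with the same stem and budget have a common strengthening.}

Take the union of their demands. The resulting triple is $\frac23$-light.

\smallskip
(iii) \emph{Every condition has $\frac13$-light strengthenings with arbitrarily small budgets.}

This is the main step. The idea is to provoke the expensive demands in advance; tameness makes it cheap to do so. Let $p=(\sigma,\delta,\nu)$ be $\theta$-light with $\theta<1$. Take any rational $\eta>0$ so small that
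$$
3m_\nu(\eta)+\eta\le(1-\theta)\delta.
$$
Start with $\sigma_0=\sigma$. If the triple $(\sigma_n,\eta,\nu)$ is $\frac13$-light, stop. Otherwise it has a legal position $\tau$ of load greater than $\eta/3$; let $\sigma_{n+1}$ be $\tau$ followed by the move $\nu(\tau)$.

The demands at times $t$ with $l(\sigma_n)\le t<l(\sigma_{n+1})$ have total weight greater than $\eta/3$. This remains true if each weight is truncated at $\eta$. So after $n$ steps we have $n\eta/3\le m_\nu(\eta)$. The process therefore stops at a $\frac13$-light condition $q=(\sigma_n,\eta,\nu)$ with $n\eta\le3m_\nu(\eta)$.

It remains to check that $[q]\subseteq[p]$. A play $X\in[q]$ extends $\sigma$ and obeys $\nu$ at all times $t\ge l(\sigma)$. For such $t$ call $w(X_t)-w(\nu(X|t))\ge0$ the \emph{surplus} at time $t$. Each of the $n$ steps contributes a surplus of at most $\eta$, and so does the part of $X$ after $\sigma_n$. The total surplus is thus at most $(n+1)\eta\le(1-\theta)\delta$. If $X|t$ is legal for $p$, its load is at most $\theta\delta$. Then the moves of $X|(t+1)$ after $\sigma$ weigh at most $\theta\delta+(1-\theta)\delta=\delta$, so $X|(t+1)$ is legal too. By induction $X\in[p]$.

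\smallskip
(iv) \emph{For every closed set $P$, every condition has a strengthening $q$ such that $[q]\subseteq P$ or $[q]\cap P=\varnothing$.}

By (iii) we may start with a $\frac13$-light condition $p=(\sigma,\delta,\nu)$. The triple $(\sigma,\delta/2,\nu)$ is $\frac23$-light and stronger than $p$. If all its plays are in $P$, we are done. Otherwise it has a legal position $\tau$ with no extension in $P$. Put $q=(\tau,\delta/2,\nu)$. Every position legal for $q$ is legal for $p$, so $q$ is $\frac23$-light and stronger than $p$. Clearly $[q]\cap P=\varnothing$.

\smallskip
\textbf{Small sets}. A family of conditions is \emph{dense} if it contains a strengthening of every condition. A set $N$ of plays is \emph{thin} if the conditions $p$ with $[p]\cap N=\varnothing$ are dense. A set is \emph{small} if it is a countable union of thin sets. Small sets form a $\sigma$-ideal, and the next fact shows that it is proper.

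\smallskip
(v) \emph{For no condition $p$ is $[p]$ small.}

Given thin sets $N_0,N_1,\ldots$, start from $p$ and choose successively stronger conditions $p_n$ with $[p_n]\cap N_n=\varnothing$ and with stems of increasing length. The sets $[p_n]$ are nonempty, closed and nested. So the stems extend each other, and their union belongs to every $[p_n]$.

\smallskip
(vi) \emph{Let $\DD$ be a family of conditions closed under strengthening. There is a union $W$ of countably many sets $[q]$ with $q\in\DD$ such that every $p\in\DD$ has a strengthening $r$ with $[r]\subseteq W$.}

For each stem and budget choose one $\frac13$-light member $q$ of $\DD$ with this stem and budget, if there is any. Let $W$ be the union of the chosen sets $[q]$. Given $p\in\DD$, apply (iii) and then (ii).

\smallskip
If $\DD$ is dense, the complement of $W$ is thin. This has two consequences. First, every thin set is disjoint from an $F_\sigma$ set with thin complement, so every small set is disjoint from an $F_{\sigma\delta}$ set with small complement. Second, if the conditions $p$ for which $[p]\cap S$ is small are dense, then $S$ is small.

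\smallskip
\textbf{Regular sets}. We say that $S$ \emph{almost contains} $[p]$ if $[p]\setminus S$ is small. Call $S$ \emph{regular} if the conditions $p$ such that $S$ or its complement almost contains $[p]$ are dense. The second consequence above, together with (iii), gives the following.

\smallskip
(vii) \emph{A regular non-small set almost contains $[p]$ for some $\frac13$-light condition $p$, whose budget can be taken arbitrarily small.}

\smallskip
By (ii) and (v), conditions obtained in this way for disjoint sets cannot have both the same stem and the same budget. There are countably many stems and budgets, so (b) follows.

Small sets are regular, and closed sets are regular by (iv). Complements and finite intersections of regular sets are clearly regular. Let $S=\bigcup_nS_n$ with all $S_n$ regular, and let $p$ be a condition. If all the sets $[p]\cap S_n$ are small, so is $[p]\cap S$. Otherwise one of them almost contains some $[q]$, by (vii). By (iv) we may assume that $[q]$ is contained in $[p]$ or disjoint from it, and (v) excludes the second case. So $q$ is stronger than $p$, and $S$ almost contains $[q]$. Thus regular sets form a $\sigma$-algebra.

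To prove (a) we use the Szpilrajn-Marczewski theorem~\cite[29.13]{kechris}. It says that a $\sigma$-algebra is closed under the Suslin operation if every set $S$ has a superset $\hat S$ in the algebra with the following property: for each $T\supseteq S$ in the algebra, all subsets of $\hat S\setminus T$ are in the algebra.

Given any $S$, let $\DD$ consist of the conditions $p$ for which $[p]\cap S$ is small, and take $W$ from (vi). Then $S\cap W$ is small. Hence the union $\hat S$ of $S$ and the complement of $W$ is regular. Let $T\supseteq S$ be regular. The regular set $\hat S\setminus T$ is disjoint from both $S$ and $W$. If it were not small, it would almost contain some $[p]$. Then $p\in\DD$, so $p$ has a strengthening $r$ with $[r]\subseteq W$, and $[r]$ is small, contrary to~(v). Therefore all subsets of $\hat S\setminus T$ are small. This proves (a).

\smallskip
\textbf{Why Alice wins}. Let $S$ be regular and not small, and take $p=(\sigma,\delta,\nu)$ from (vii). Choose an $F_{\sigma\delta}$ set $G$ with small complement that is disjoint from $[p]\setminus S$. Since $G\cap[p]\subseteq S$, it is enough for Alice to win $\Gamma(G\cap[p],\sigma,\delta,h)$. The winning set of this game is $F_{\sigma\delta}$, so the game is determined~\cite{davis,martin-borel}. We show that no strategy of Bob is winning.

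A strategy of Bob defines a demand $\nu'$. If $\tau$ consists of $\sigma$ followed by some moves of Alice, let $\nu'(\tau)$ be the set of pairs $(x,k+h(k))$ for all requests $(x,k)$ that Bob names next. On other positions $\nu'$ is empty. Along any play Bob names at most $2^n\delta$ requests with $k\le n$, counting repetitions. His other requests produce demands of total weight at most $2^{-h(n)}\delta$. Hence
$$
m_{\nu'}(\eta)\le\delta\,(2^n\eta+2^{-h(n)})\quad\text{for every }n.
$$
Since $h$ is unbounded, $\nu'$ is tame. Bob's weight restriction makes $p'=(\sigma,\delta,\nu')$ a $\frac13$-light condition. By (ii) and (v) the set $[p]\cap[p']$ is not small, so it contains a play from $G$. Following this play, Alice defeats the given strategy. This proves (c), and with it Lemma~1 and Theorem~1.\done

\section{Invariants}
\label{sec:invariants}

The essential case of Theorem~2 is the one where the invariant is a countable set of infinite binary sequences.

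\medskip
\textbf{Lemma 2}. \emph{Let $F_0,F_1,\ldots\colon\FF\to\{0,1\}^{\mathbb{N}}$ be Borel maps, and let $V(f)=\{F_n(f)\mid n\in\mathbb{N}\}$. If $V(f)=V(g)$ for all $h$-close $f$ and $g$, then $V(f_X)$ is the same set for almost all $X$.}

\medskip
\textbf{Why Lemma 2 implies Theorem 2}. We use Scott's analysis of countable structures. For a finite tuple $\bar a$ in a structure let $\tp_0(\bar a)$ be the set of atomic formulas, including equalities, that are true of $\bar a$. Put
$$
\tp_{\beta+1}(\bar a)=\bigl(\tp_\beta(\bar a),\ \{\tp_\beta(\bar ab)\mid b\in\mathbb{N}\}\bigr).
$$
For a countable limit ordinal $\beta$ let $\tp_\beta(\bar a)$ be the sequence of all earlier types of $\bar a$. By induction on $\beta$, the structures in which a given tuple has a given $\beta$-type form a Borel set. Let $T_\beta(f)$ be the set of $\beta$-types of all tuples in $M(f)$. It depends only on the isomorphism type of $M(f)$.

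We claim that for each countable $\beta$ the set $T_\beta(f_X)$ equals a fixed countable set $T_\beta$ for almost all~$X$. Assume this for all $\gamma<\beta$. The property
$$
H=\{f\mid T_\gamma(f)=T_\gamma\text{ for all }\gamma<\beta\}
$$
is Borel and $h$-stable, and $f_X\in H$ for almost all $X$. For $f\in H$ the $\beta$-types can be identified with subsets of a fixed countable set. This is the set of atomic formulas if $\beta=0$, the disjoint union of two copies of $T_\gamma$ if $\beta=\gamma+1$, and the disjoint union of the earlier $T_\gamma$ if $\beta$ is a limit. Let $F_n(f)$ be the binary sequence that codes in this way the $\beta$-type of the $n$th tuple in $M(f)$; for $f\notin H$ let it be the zero sequence. Lemma~2 applies and proves the claim.

For fixed tuples $\bar a,\bar b$ and each $\beta$ consider the set of plays $X$ such that $\bar a$ and $\bar b$ have equal $\beta$-types but different $(\beta+1)$-types in $M(f_X)$. These sets are Borel and disjoint, so by Lemma~1(b) only countably many of them are non-small. Choose a countable $\beta$ for which this set is small for every pair $\bar a,\bar b$. Then for almost all $X$ the structure $M(f_X)$ realizes exactly the $(\beta+1)$-types from $T_{\beta+1}$, and the $\beta$-type of each of its tuples determines the $(\beta+1)$-type.

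Any two such structures are isomorphic. Indeed, let $\bar a$ in the first and $\bar b$ in the second have the same $\beta$-type. The $(\beta+1)$-type of $\bar a$ is realized in the second structure by a tuple with the same $\beta$-type as $\bar b$, so it is also the $(\beta+1)$-type of $\bar b$. Thus any element added to one tuple can be matched by an element added to the other, keeping the $\beta$-types equal. The empty tuples have equal $\beta$-types, because a type determines the length of the tuple. The back-and-forth construction now gives an isomorphism.

So $M(f_X)\cong M_0$ for some $M_0$ and almost all $X$. The property ``$M(f)\cong M_0$'' is analytic and $h$-stable, and $(*)$ gives Theorem~2.

\medskip
\textbf{Proof of Lemma 2}. For each sequence $z$ the property ``$z\in V(f)$'' is Borel and $h$-stable. Let $D$ be the set of $z$ such that $z\in V(f_X)$ for almost all $X$. By $(*)$,
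\begin{equation}\label{eq:outside}
\text{if $z\notin D$, then $z\notin V(K^A)$ on a cone.}
\end{equation}
If $z\in D$, the set $\{X\mid F_n(f_X)=z\}$ is non-small for some $n$. For fixed $n$ these sets are disjoint, so $D$ is countable by Lemma~1(b). Hence $D\subseteq V(f_X)$ for almost all~$X$.

The property $E=\{f\mid V(f)\not\subseteq D\}$ is Borel and $h$-stable. We have to show that $\{X\mid f_X\in E\}$ is small. Assume it is not. For $f\in E$ let $F(f)$ be the first $F_n(f)$ outside $D$. We first replace $F$ by a map that does not notice small perturbations. Then we use a chain of games to find a value of this map that violates~\eqref{eq:outside}.

\smallskip
\textbf{Smoothing}. Put $\psi(k)=\sum_{j<k}1/h(j)$. Since $h(k+j)<2h(k)$ for $j<h(k)$, we have $\psi(k+h(k))-\psi(k)>1/2$. So $\psi$ increases to infinity, and $|\psi(a)-\psi(b)|\le1/2$ implies $|a-b|\le h(\min(a,b))$. Also
\begin{equation}\label{eq:psi}
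|\psi(a)-\psi(b)|\le|a-b|/h(\min(a,b)).
\end{equation}

Let $c_0$ be the separable Banach space of real functions $\lambda$ on strings with $\lambda(x)\to0$ as $l(x)\to\infty$, under the supremum norm. For $f\in\FF$ and $\lambda\in c_0$ let $f^\lambda(x)$ be the least $k$ for which $\psi(k)$ is nearest to $\psi(f(x))+\lambda(x)$. The map $(f,\lambda)\mapsto f^\lambda$ is Borel. We have $|\psi(f^\lambda(x))-\psi(f(x))|\le2|\lambda(x)|$, which is at most $1/2$ for all but finitely many $x$. So $f^\lambda$ is $h$-close to $f$.

For $f\in E$ the Borel map $\lambda\mapsto F(f^\lambda)$ therefore takes values in the countable set $V(f)\setminus D$. Fix a countable base of open balls in $c_0$. By the Baire category theorem and the Baire property of Borel sets, this map is constant on a comeager subset of some basic ball $U$. Let $Q_U$ be the set of $f\in E$ for which a given $U$ works, and let $F_U(f)\in V(f)\setminus D$ be the constant.

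Both $Q_U$ and $F_U$ are Borel. Indeed, for a Borel set $R$ of pairs, the set of $f$ such that $(f,\lambda)\in R$ for comeager many $\lambda\in U$ is Borel~\cite[16.1]{kechris}; apply this to each bit of $F(f^\lambda)$. The sets $Q_U$ cover $E$, so we can fix $U$ for which
$$
S=\{X\mid f_X\in Q_U\}
$$
is not small. Let $\rho$ be the radius of $U$. The map $F_U$ has the following property:
\begin{itemize}
\item[$(**)$] \emph{If $f,g\in Q_U$, and $\mu=\psi\circ g-\psi\circ f$ belongs to $c_0$ and has norm less than $\rho$, then $F_U(f)=F_U(g)$.}
\end{itemize}
Indeed, $g^\lambda=f^{\lambda+\mu}$ for all $\lambda$. The open set $U\cap(U-\mu)$ is nonempty, and for comeager many $\lambda$ in it we have $F_U(g)=F(g^\lambda)=F(f^{\lambda+\mu})=F_U(f)$.

\smallskip
\textbf{A chain of games}. Put $h_0=\lfloor\sqrt h\rfloor$. This is an order with $h_0\le h$ and $h_0(k+1)\le h_0(k)+1$, and
$$
\varepsilon(k)=(h_0(k)+8)/h(k)
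$$
tends to $0$. By Lemma~1(c), Alice has a winning strategy $s$ in some game $\Gamma(S,\sigma,\delta,h_0)$, where $\delta$ is so small that $2^{-k}\le\delta$ implies $\varepsilon(k)\le\rho/2$. Take $c\in\mathbb{N}$ with $2^{-c}\le\delta/8$.

Let $\bar A=(A_i)_{i\in\mathbb{Z}}$ be any two-sided sequence of oracles, and put $B_i=s\oplus\bigoplus_{j\in\mathbb{Z}}A_{i+j}$. We run copies of the game, indexed by $i\in\mathbb{Z}$, simultaneously. Alice uses $s$ in all of them. In round $t$ of copy $i$ Bob names
\begin{itemize}
\item $(x,l(\pi)+c)$ for each program $\pi$ with output $x$ that appears at step $t$ of a fixed enumeration of the halting programs of the optimal decompressor with oracle $B_i$;
\item $(x,k+4)$ for each request $(x,k)$ made by Alice in round $t-1$ of copy $i-1$ or copy $i+1$.
\end{itemize}
As long as Bob has respected his bound, Alice's moves in each copy weigh at most $\delta$; otherwise he could win by naming nothing more. So by induction on $t$ his total weight in each copy is at most $\delta/8+2\delta/16<\delta/3$. Hence Alice wins everywhere. Let $X^i\in S$ be the play in copy $i$, and put $f_i=f_{X^i}\in Q_U$.

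The first $t$ rounds of copy $0$ depend only on the copies with $|i|\le t$, and the oracles $B_i$ are uniformly computable from $B_0$. So $X^0$ is $B_0$-computable. As in \eqref{eq:kraft} and \eqref{eq:upper}, the function $f_0$ is $h$-close to $K^{B_0}$.

Now let $|i-j|=1$, and suppose that $k=f_i(x)<f_j(x)$. The bound $2l(x)$ and the position $\sigma$ are common to all copies, so Alice made the request $(x,k)$ in copy $i$. Hence $2^{-k}\le\delta$, and Bob named $(x,k+4)$ in copy $j$. Therefore
$$
f_j(x)\le k+4+h_0(k+4)\le k+h_0(k)+8,
$$
and \eqref{eq:psi} gives $|\psi(f_i(x))-\psi(f_j(x))|\le\varepsilon(k)\le\rho/2$. Both $f_i$ and $f_j$ tend to infinity, since the plays have finite weight. So $\psi\circ f_j-\psi\circ f_i$ belongs to $c_0$, and $(**)$ gives $F_U(f_i)=F_U(f_j)$.

Thus all $F_U(f_i)$ are equal. Denote their common value by $z(\bar A)$. Then
\begin{equation}\label{eq:value}
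z(\bar A)\in V(f_0)\setminus D=V(K^{B_0})\setminus D.
\end{equation}
Shifting the sequence $\bar A$ only renumbers the copies, so it does not change $z(\bar A)$.

\smallskip
\textbf{The contradiction}. Give the set of all oracles the discrete topology, and the set of sequences $\bar A$ the product topology. This space is completely metrizable, so the Baire category theorem holds in it. Each move of $X^0$ is found by a computation that consults finitely many $A_i$. So $\bar A\mapsto X^0$ is continuous, and $\bar A\mapsto z(\bar A)$ is Borel.

Any two nonempty open sets intersect after one of them is suitably shifted. Hence a shift-invariant Borel set and its complement cannot both be comeager in nonempty open sets, and one of them is meager. Applying this to each bit of $z(\bar A)$, we see that $z(\bar A)$ equals a fixed sequence $z^*$ on a comeager set.

For any oracle $Z$, the sequences $\bar A$ that have $Z$ as a term form a dense open set. So one of them has $z(\bar A)=z^*$. For this sequence $B_0\ge_TZ$, and $z^*\in V(K^{B_0})\setminus D$ by \eqref{eq:value}. Since $Z$ is arbitrary, this contradicts \eqref{eq:outside}. Lemma~2 and Theorem~2 follow.\done

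\section{Discussion}
\label{sec:discussion}

\textbullet\quad
The result of~\cite{mmsv}, as its authors explain, follows from Martin's cone theorem~\cite{martin-cone} and Borel determinacy~\cite{martin-borel}. The same reasoning covers analytic properties if analytic games are determined, but this is a large cardinal assumption. Harrington~\cite{harrington} showed that the cone theorem for analytic sets of Turing degrees implies the existence of $0^\#$. The closest result in ZFC that we know is due to Sami~\cite{sami}: an analytic set of degrees that meets every cone contains, for some $A_0$, all degrees above $A_0$ that are hyperarithmetic in $A_0$. This is a countable part of a cone. For $h$-stable properties Theorem~1 gives a whole cone.

\medskip
\textbullet\quad
There is a gain for Borel $h$-stable properties as well. The cone theorem for Borel sets of degrees needs uncountably many iterations of the power set operation~\cite{friedman}, and so do much weaker forms of it~\cite{sami}. Our proof uses determinacy only for $F_{\sigma\delta}$ games, whatever the Borel rank of the property. This level goes back to Davis~\cite{davis}. On the other hand, our theorems do not apply to properties that are merely $O(1)$-stable; for Borel properties of that kind one still uses~\cite{mmsv}.

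\medskip
\textbullet\quad
Applied bit by bit, the result of~\cite{mmsv} shows that a Borel $O(1)$-stable invariant with real values is constant on a cone. Theorem~2 deals with invariants defined only up to an equivalence. For instance, the classes of a Borel equivalence relation with countable classes can be enumerated by Borel maps (the Lusin--Novikov theorem~\cite[18.10]{kechris}). So Lemma~2 and $(*)$ apply to Borel invariants, unchanged between $h$-close functions, whose values are Turing degrees or sequences up to finite changes.

For invariants of the Turing degree of $A$, such questions belong to the study of Martin's conjecture; see~\cite{mss}. For example, Thomas derived from that conjecture that Borel invariants whose values are sequences up to finite changes are constant on a cone. Theorem~2 needs no conjecture, but it assumes invariance under a coarser relation and does not settle the question for Turing degrees.

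\medskip
\textbullet\quad
Suppose a property or an invariant is unaffected by changes of size $O(\log l(x))$. Then both theorems hold also for plain, decision, monotone and a priori complexity, which differ from $K^A$ by $O(\log l(x))$. To see this, make the property or invariant constant outside the Borel set of functions with $f(x)=O(l(x)+1)$, and take $h(k)=\lceil\log(k+1)\rceil$. We claim arbitrarily slow orders only for prefix complexity.

\medskip
\textbullet\quad
Several ingredients are borrowed. Letting a winning strategy play against the enumeration of an optimal decompressor is the method of~\cite{mmsv}. Our conditions resemble those of Hechler forcing and amoeba forcing, and step (iii) is related to forcing the jump. The smoothing over $c_0$ is modeled on Hjorth's theory of turbulence~\cite{hjorth}. Category arguments in a power of the discrete set of all reals go back to Friedman's Borel diagonalization~\cite{friedman-diag}. It was also known that slow errors behave differently from bounded ones: Herbert~\cite{herbert} constructed perfect sets of oracles that lower $K$ only by a slowly growing amount, whereas only countably many oracles lower it by $O(1)$.

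\section{Examples}
\label{sec:examples}

\subsection*{Quantifiers over infinite sequences}

For an infinite binary sequence $Z$ put $\dim_fZ=\liminf_n f(Z|n)/n$. When $f=K^A$, this is the effective Hausdorff dimension of $Z$ relative to $A$. For $h(k)=\lceil\log(k+1)\rceil$, any two $h$-close functions give the same dimensions. So for every Borel relation $R$ the property
$$
\exists Z_1\ldots\exists Z_n\ R(Z_1,\ldots,Z_n,\dim_fZ_1,\ldots,\dim_fZ_n)
$$
is analytic and $h$-stable. One instance is the statement that some line with coefficients of given dimensions contains a point with coordinates of given dimensions. The quantifiers take such statements outside the Borel form required in~\cite{mmsv}. Theorem~1 applies to all of them and to their countable Boolean combinations.

\subsection*{Theorem 2 is false for bounded errors}

If $K^Z=K^A+O(1)$, then
$$
K^A(Z|n)\le K^Z(Z|n)+O(1)\le K^Z(n)+O(1)\le K^A(n)+O(1).
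$$
By the relativized form of Chaitin's theorem on $K$-trivial sequences~\cite[Section~5.2]{nies}, this inequality implies $Z\le_TA'$. Hence for each $f$ the set
$$
V(f)=\{Z\mid K^Z=f+O(1)\}
$$
is countable. The relation $Z\in V(f)$ is Borel. By the Lusin--Novikov theorem, the set of $f$ with $V(f)\ne\varnothing$ is Borel, and on it $V(f)$ is enumerated by Borel maps $F_n$. For other $f$ let $F_n(f)$ be the zero sequence.

Let $M(f)$ have universe $\mathbb{N}\times\mathbb{N}$ (identified with $\mathbb{N}$) and unary predicates $P_k$, where $P_k$ holds at $(n,m)$ if the $k$th bit of $F_n(f)$ is $1$. The isomorphism type of $M(f)$ determines, and is determined by, the set $\{F_n(f)\mid n\in\mathbb{N}\}$. So it is unaffected by bounded changes of $f$. But $A\in V(K^A)$, so each isomorphism type occurs for only countably many oracles $A$.

\subsection*{Theorem 1 is unprovable for bounded errors}

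Assume that all sets are constructible; this is consistent with ZFC if ZFC is consistent. We use the set $\mathcal{C}_1$ of Guaspari, Kechris and Sacks~\cite{kechris-thin}. It is coanalytic, has no perfect subset and is closed under hyperarithmetic equivalence, and every constructible sequence is computable from one of its elements. So $\mathcal{C}_1$ contains no cone and, under our assumption, meets every cone.

Let $\alpha(f)$ say that $K^Z=f+O(1)$ for some $Z\notin\mathcal{C}_1$. This property is analytic and $O(1)$-stable. We have just seen that $K^Z=K^A+O(1)$ implies $Z\le_TA'$ and $A\le_TZ'$. Hence $\alpha(K^A)$ holds exactly when $A\notin\mathcal{C}_1$, and it is neither true on a cone nor false on a cone.

\subsection*{The next projective level}

Nor can ZFC prove Theorem~1 for all $\Delta^1_2$ properties, even with logarithmic $h$. Assume again that all sets are constructible. Then infinite sequences have a $\Delta^1_2$ well-ordering such that quantification over the predecessors of a sequence preserves the class $\Sigma^1_2$.

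Call $Z$ \emph{simple} for $f$ if $f(Z|n)=o(n)$. Any two $h$-close functions have the same simple sequences. Let $\alpha_j(f)$ say that a non-simple sequence exists and the $j$th bit of the least one is~$1$. This property is $h$-stable and $\Sigma^1_2$. Its negation says that all sequences are simple or that this bit is $0$, so it is $\Sigma^1_2$ too.

For $f=K^A$ non-simple sequences exist, for example the $A$-random ones. If every $\alpha_j(K^A)$ were constant on a cone, we could intersect these countably many cones. On the resulting cone the least non-simple sequence would be a fixed $Z$. But $Z$ is simple for $K^A$ whenever $A\ge_TZ$. So the conclusion of Theorem~1 fails for some $\alpha_j$.

\end{document}
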